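\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\inpr}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rb}{\overline{\rho}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\range}{range}

\newtheorem*{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title[The dual residual of the projective method of multipliers]{Lower bounds for the dual residual of the projective method of multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\subjclass[2020]{49M29, 90C25, 65K05, 68Q25}
\keywords{Convex programming, projective splitting, lower complexity bounds, stopping criteria, total variation denoising.}

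\begin{abstract}
We study how fast the residuals of the projective method of multipliers can decrease. For each fixed penalty $\lambda$ and relaxation interval, we construct TV denoising problems on which, however the relaxation factors are chosen, the first $k$ primal and dual residuals all exceed constant multiples of $d_0k^{-1}$ and $d_0k^{-3/2}$, respectively. Here $d_0$ is the initial distance to the solution set. For TV denoising, the best iterate always attains the first order. It attains the second if the steps are bounded by a constant smaller than $2\min\{\lambda,1/\lambda\}$, or if $\lambda=1$ and the relaxation factors lie in $[1/2,3/2]$. For a constant relaxation factor $\rho$ with $\rho\lambda^2>2$, the worst-case order of the dual residual is $k^{-1}$ instead. Under the standard assumptions of the method, we also bound each residual from below by the other, in mean square and up to a term $\mathcal O(d_0/k)$.
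\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Many models in imaging and signal processing, among them total variation (TV) denoising \cite{rof}, lead to convex programs of the form
\begin{equation}
\label{eq:problem}
\min_{u\in\R^{m_1},\,v\in\R^{m_2}}\{f(u)+g(v)\,:\,Mu+Cv=d\},
\end{equation}
with $f$ and $g$ proper, closed and convex, $M$ and $C$ linear, and $d\in\R^n$.

The usual tool for such programs is the \emph{Alternating Direction Method of Multipliers} (ADMM) \cite{gabay,glowinski}. Pent\'on Machado \cite{pmm} obtained an alternative, the \emph{Projective Method of Multipliers} (PMM), from the projective splitting framework of Eckstein and Svaiter \cite{es}. The PMM has a penalty $\lambda>0$ and relaxation factors $\rho_k\in[1-\rb,1+\rb]$, where $\rb<1$. At each iteration it computes a primal residual $p_k$, a dual residual $q_k$, and a step length that depends on both. By \cite[Theorem 4.1]{pmm},
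\begin{equation}
\label{eq:known}
\min_{i\le k}\ \max\{\norm{p_i},\norm{q_i}\}\le\frac{2d_0}{(1-\rb)\tau\sqrt k},\qquad\tau=\min\{\lambda,1/\lambda\},
\end{equation}
where $d_0$ is the distance from the starting point to the extended solution set. This estimate treats the two residuals alike. In the experiments of \cite{pmm}, however, it is the dual residual that sets the PMM apart from ADMM, and \cite[Section 5.3]{pmm} tries a stopping test based on that residual alone.

Further upper bounds for projective splitting were proved in \cite{pm2} and by Johnstone and Eckstein \cite{je}. They include ergodic rates, and a linear rate under strong monotonicity together with cocoercivity. More is known about ADMM and the related proximal point method. Lower bounds without regularity assumptions are given in \cite{chen,dy1,gy}. When one function is strongly convex and the penalty is small enough, Davis and Yin \cite{dy2} showed that the ADMM residual is $o(1/k)$, and Zamani, Abbaszadehpeivasti and de Klerk \cite{zak} found exact bounds of order $1/k$ for both residuals of the last iterate. Exactness at the last iterate does not tell us when a stopping test is first satisfied. For that purpose one needs a problem on which the residual is large at \emph{every} iteration up to $k$.

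Our goal is to determine how far \eqref{eq:known} can be improved, in particular for the dual residual. The main result concerns TV denoising, the first test problem of \cite{pmm}. For fixed $\lambda$ and $\rb$ and each $k$, we construct a signal with $\mathcal O(k)$ samples such that
\[
\norm{p_i}\ge c\,d_0k^{-1}\qquad\text{and}\qquad\norm{q_i}\ge c\,d_0k^{-3/2},\qquad i=1,\dots,k,
\]
for all admissible relaxation sequences at once. Both exponents are sharp. If $f$ is strongly convex, the best iterate attains the first one for all parameters. If $f$ is also quadratic, it attains the second when the steps are bounded by a constant smaller than $2\tau$, and also when $\lambda=1$ and $\rb\le1/2$. The latter case covers the parameters used in \cite[Sections 5.1 and 5.2]{pmm}.

Some restriction on the parameters is necessary. For a constant relaxation factor $\rho$ with $\rho\lambda^2>2$, we show that the worst-case order of the dual residual on TV denoising is $k^{-1}$, whereas ADMM satisfies the $k^{-3/2}$ bound for every penalty. For $\lambda\ge1$ and constant $\rho$, this determines the exponent outside the strip $2/(\lambda^2+\frac12)\le\rho\le2/\lambda^2$. For parameters not covered by these results, we prove only that the order lies between $k^{-3/2}$ and $k^{-1}$.

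The upper bounds come from a comparison between the two residuals that needs no strong convexity. On every problem satisfying the assumptions of \cite{pmm}, the quadratic mean of either residual over a window of iterations is at least a fixed multiple of that of the other over a smaller window, minus $\mathcal O(d_0/k)$. An accompanying example shows that, for constant relaxation and large $k$, estimate \eqref{eq:known} has the correct order in both $k$ and $\tau$ on this general class.

Section \ref{sec:prelim} recalls the PMM and collects elementary facts about it. Section \ref{sec:compare} compares the two residuals, and section \ref{sec:complexity} derives the upper bounds. Section \ref{sec:tv} contains the lower bounds for TV denoising and their consequences for the stopping test.

\subsection{Notation}
We write $\inpr\cdot\cdot$ and $\norm\cdot$ for the Euclidean inner product and norm, and $\inpr\cdot\cdot_2$ and $\norm\cdot_2$ for those of $L^2(\R)$. A star marks the adjoint of a linear map or the conjugate of a function. The letter $c$ stands for positive constants that may change from line to line. They never depend on $k$, $d_0$ or the dimensions.

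\section{Preliminaries}
\label{sec:prelim}

\subsection{The method}
The dual of \eqref{eq:problem} consists in minimizing $h_1+h_2$, where
\[
h_1(z)=f^*(-M^*z),\qquad h_2(z)=g^*(-C^*z)+\inpr dz.
\]
We keep the standing assumptions of \cite{pmm}:
\begin{enumerate}
\item[(A.1)] the Lagrangian of \eqref{eq:problem} has a saddle point;
\item[(A.2)] $\ri(\dom f^*)\cap\range M^*\ne\emptyset$;
\item[(A.3)] $\ri(\dom g^*)\cap\range C^*\ne\emptyset$.
\end{enumerate}
Then $h_1$ and $h_2$ are proper, closed and convex, the subproblems below have solutions, and the extended solution set
\[
S_e=\{(z,w)\,:\,-w\in\partial h_1(z),\ w\in\partial h_2(z)\}
\]
is nonempty, closed and convex.

\begin{algorithm}[\textbf{PMM} \cite{pmm}]
Fix $(z_0,w_0)$, $\lambda>0$ and $\rb\in[0,1)$. Iteration $k\ge1$ is as follows.
\begin{itemize}
\item[1.] Find
\begin{align*}
v_k&\in\arg\min_v\ g(v)+\inpr{z_{k-1}+\lambda w_{k-1}}{Cv-d}+\tfrac\lambda2\norm{Cv-d}^2,\\
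u_k&\in\arg\min_u\ f(u)+\inpr{z_{k-1}+\lambda(Cv_k-d)}{Mu}+\tfrac\lambda2\norm{Mu}^2.
\end{align*}
\item[2.] Put $p_k=d-Mu_k-Cv_k$ and $q_k=\lambda(w_{k-1}-Mu_k)$. Unless both vanish, put
\[
\gamma_k=\frac{\Phi_k}{\norm{p_k}^2+\norm{q_k}^2},\qquad\Phi_k=\lambda\norm{p_k}^2+\frac1\lambda\norm{q_k}^2-\inpr{p_k}{q_k}.
\]
\item[3.] Select $\rho_k\in[1-\rb,1+\rb]$ and put $(z_k,w_k)=(z_{k-1},w_{k-1})-\rho_k\gamma_k(p_k,q_k)$.
\end{itemize}
\end{algorithm}

If both residuals vanish, a solution has been found. We then continue the sequences as constants, with $\gamma_k=\tau$ and $\rho_k=1$.

Let $a_k=-Mu_k$ and $b_k=d-Cv_k$. By \cite[Proposition 3.1]{pmm}, there are $x_k$ and $y_k$ with
\begin{equation}
\label{eq:resolvent}
\begin{aligned}
x_k+\lambda b_k&=z_{k-1}+\lambda w_{k-1},&\qquad b_k&\in\partial h_2(x_k),\\
y_k+\lambda a_k&=x_k-\lambda w_{k-1},& a_k&\in\partial h_1(y_k).
\end{aligned}
\end{equation}
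These relations determine $x_k,b_k,y_k,a_k$ uniquely, and they give
\begin{equation}
\label{eq:pq}
p_k=a_k+b_k=\frac{z_{k-1}-y_k}\lambda,\qquad q_k=x_k-y_k=\lambda(w_{k-1}+a_k).
\end{equation}

\subsection{Basic estimates}
We use the abbreviations
\[
\xi_k=(z_k,w_k),\quad Y_k=(y_k,b_k),\quad G_k=(p_k,q_k),\quad t_k=\rho_k\gamma_k,\quad\Gamma_k=\sum_{j=1}^kt_j,
\]
and call $t_k$ the \emph{step}. Let $\xi^*=(z^*,w^*)$ be the point of $S_e$ nearest to $\xi_0$, so that $d_0=\norm{\xi_0-\xi^*}$. Define $K_k=K(Y_k)-K(\xi^*)$, where $K(y,b)=h_1(y)+\inpr yb-h_2^*(b)$.

\begin{lemma}
\label{lem:basic}
The following statements hold for all $i,j,k\ge1$, with $c$ depending only on $\lambda$ and $\rb$.
\begin{itemize}
\item[(a)] $\Phi_k=\inpr{G_k}{\xi_{k-1}-Y_k}$ and $2\Phi_k\ge\lambda\norm{p_k}^2+\lambda^{-1}\norm{q_k}^2$. Both $\norm{G_k}^2$ and $\norm{\xi_{k-1}-Y_k}^2$ are at most $2\Phi_k/\tau$.
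\item[(b)] $\tau/2\le\gamma_k\le1/\tau+\tau/2$. Hence $t_-\le t_k\le t_+$, where $t_-=(1-\rb)\tau/2$ and $t_+=3/\tau$.
\item[(c)] $\inpr{G_i-G_j}{Y_i-Y_j}\ge\inpr{a_i-a_j}{y_i-y_j}\ge0$, and
\begin{equation}
\label{eq:saddle}
\inpr{p_j}{y_i-y_j}-\inpr{q_i}{b_i-b_j}\le K_i-K_j.
\end{equation}
\item[(d)] $\norm{\xi_k-\xi^*}\le d_0$, $\ \norm{G_k}+\norm{\xi_{k-1}-Y_k}\le cd_0$, and $|K_k|\le cd_0\norm{G_k}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:pq}, $\xi_{k-1}-Y_k=(\lambda p_k,\,q_k/\lambda-p_k)$. Item (a) follows from this and
\[
2\Phi_k=\lambda\norm{p_k}^2+\lambda^{-1}\norm{q_k}^2+\lambda\norm{q_k/\lambda-p_k}^2.
\]
Item (b) follows from (a) and $-2\inpr{p_k}{q_k}\le\lambda^{-1}\norm{p_k}^2+\lambda\norm{q_k}^2$.

The first inner product in (c) equals $\inpr{a_i-a_j}{y_i-y_j}+\inpr{b_i-b_j}{x_i-x_j}$, and both terms are nonnegative. To obtain \eqref{eq:saddle}, add the relations
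\begin{gather*}
h_1(y_i)-h_1(y_j)\ge\inpr{a_j}{y_i-y_j},\qquad h_2^*(b_j)-h_2^*(b_i)\ge\inpr{x_i}{b_j-b_i},\\
\inpr{y_i}{b_i}-\inpr{y_j}{b_j}=\inpr{b_j}{y_i-y_j}+\inpr{y_i}{b_i-b_j}.
\end{gather*}

The proof of (c) remains valid if one of the two iterates is replaced by the solution, for which $x=y=z^*$, $b=-a=w^*$ and $G=0$. Thus $\inpr{G_k}{Y_k-\xi^*}\ge0$ and $|K_k|\le\norm{G_k}\norm{Y_k-\xi^*}$. The first inequality gives the Fej\'er estimate used in \cite{es,pmm},
\[
\norm{\xi_k-\xi^*}^2\le\norm{\xi_{k-1}-\xi^*}^2-(2-\rho_k)t_k\Phi_k.
\]
Hence $\norm{\xi_k-\xi^*}\le d_0$ and $\Phi_k\le cd_0^2$, and the rest of (d) follows from (a).
\end{proof}

The next two conditions are in force only where they are mentioned.
\begin{enumerate}
\item[(A.4)] $h_1$ is differentiable on $\R^n$ and $\nabla h_1$ is $\Lambda$-Lipschitz, with $\Lambda>0$;
\item[(A.5)] $\nabla h_1(y)=Hy-\omega$, where $\omega\in\R^n$ and $H$ is symmetric with $0\preceq H\preceq\Lambda I$.
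\end{enumerate}
Condition A.4 holds if $f$ is strongly convex, and A.5 holds if $f$ is a strongly convex quadratic function. Under A.4, the Baillon--Haddad theorem \cite[Theorem 18.15]{bc} gives $\norm{a_i-a_j}^2\le\Lambda\inpr{a_i-a_j}{y_i-y_j}$, and therefore
\begin{equation}
\label{eq:cocoercive}
\norm{a_i-a_j}^2\le\Lambda\inpr{G_i-G_j}{Y_i-Y_j}.
\end{equation}

\section{Comparison of the residuals}
\label{sec:compare}

Analyses of ADMM usually rely on the nonexpansiveness of its iteration map. This tool is not available for general PMM steps, so we compare iterates that are far apart. The comparison of a trajectory with its time translates is classical for monotone evolution equations \cite{brezis}, and our use of cutoffs imitates Caccioppoli's inequality.

A \emph{cutoff} is a finitely supported sequence $\chi=(\chi_j)_{j\ge0}$ of nonnegative numbers with $\chi_0=0$. Given a cutoff, put
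\[
\norm p_\chi^2=\sum_{j\ge1}\chi_j^2t_j\norm{p_j}^2,\qquad X^2=\frac2\tau\sum_{j\ge1}\chi_j^2t_j\Phi_j,\qquad D^2=d_0^2\sum_{j\ge1}(\chi_j-\chi_{j-1})^2,
\]
and define $\norm q_\chi$ in the same way as $\norm p_\chi$.

We regard $\chi$, $G=(p,q)$, $Y=(y,b)$ and $K$ as step functions of $s\in\R$, which take their $j$-th value on $[\Gamma_{j-1},\Gamma_j)$. On this interval we also put
\[
E(s)=\xi_{j-1}-Y_j-(s-\Gamma_{j-1})G_j.
\]
For $s<0$ we let $Y=\xi_0$, and we let $\chi,G,E,K$ vanish. Then $Y+E$ is continuous and piecewise affine, with derivative $-G$. For $s=\Gamma_{j-1}+r$ with $0\le r<t_j$, we have $r<2\gamma_j$, so
\[
\norm{E(s)}^2=\norm{\xi_{j-1}-Y_j}^2-2r\Phi_j+r^2\norm{G_j}^2\le\norm{\xi_{j-1}-Y_j}^2.
\]
Write $\tilde G=(\tilde p,\tilde q)=\chi G$, $\tilde E=\chi E$ and $\theta=(1-\rb)\tau/4$. Lemma \ref{lem:basic}(a) yields
\begin{equation}
\label{eq:GE}
\norm{\tilde G}_2\le X,\qquad\norm{\tilde E}_2\le X,\qquad\inpr{\tilde G}{\tilde E}_2=\sum_{j\ge1}\chi_j^2\Big(1-\frac{\rho_j}2\Big)t_j\Phi_j\ge\theta X^2.
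\end{equation}
Finally, for a given $L\ge1$, define
\[
\cT_lF(s)=F(s+l),\qquad\cI_lF(s)=\int_s^{s+l}F,\qquad\cA=\frac1L\cI_L.
\]

\begin{lemma}
\label{lem:window}
There is a constant $c_L$, depending only on $\lambda$, $\rb$ and $L$, such that for every cutoff:
\begin{itemize}
\item[(a)] $\theta X\le\norm{\cA\tilde G}_2+c_LD$;
\item[(b)] $\big|\norm{\cA\tilde p}_2^2-\norm{\cA\tilde q}_2^2\big|\le4X^2/L+c_LDX$;
\item[(c)] if A.4 holds, $\norm{\cA\tilde q}_2\le(4+3\sqrt\Lambda)X/L+c_L(1+\sqrt\Lambda)D$.
\end{itemize}
\end{lemma}

\begin{proof}
Throughout the proof $0\le l\le L$, and the constants in $\mathcal O(\cdot)$ depend only on $\lambda$, $\rb$ and $L$. Let $\Omega(s)$ be the oscillation of $\chi$ on $[s-L,s+L]$. This interval contains at most $2L/t_-+1$ jumps of $\chi$, so the Cauchy--Schwarz inequality gives $d_0\norm\Omega_2=\mathcal O(D)$.

Put $U_l=\cI_l\tilde G-(I-\cT_l)\tilde E$. We have $Y-\cT_lY=\cI_lG-(I-\cT_l)E$, and $G$ and $E$ are bounded by $cd_0$. Suppose that $\hat\chi(s)$ lies between $\chi(s)$ and $\chi(s+l)$ for every $s$. Then $\hat\chi\,(Y-\cT_lY)-U_l$ is pointwise $\mathcal O(d_0\Omega)$, whence
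\begin{equation}
\label{eq:commutator}
\norm{\hat\chi\,(Y-\cT_lY)-U_l}_2=\mathcal O(D).
\end{equation}
For a compactly supported step function $F$, the derivatives of $\cI_lF(s)$ in $s$ and in $l$ are $\cT_lF-F$ and $\cT_lF$. Consequently,
\begin{equation}
\label{eq:identities}
\inpr F{\cI_lF}_2=\inpr{\cT_lF}{\cI_lF}_2,\qquad\int_0^L\inpr{\cT_lF}{\cI_lF}_2\,dl=\frac{L^2}2\norm{\cA F}_2^2.
\end{equation}

(a) By Lemma \ref{lem:basic}(c), the number
\[
m_l=\int_\R\chi(s)\chi(s+l)\inpr{G(s)-G(s+l)}{Y(s)-Y(s+l)}\,ds
\]
is nonnegative. Apply \eqref{eq:commutator} with $\hat\chi=\cT_l\chi$ to the term containing $G(s)$, and with $\hat\chi=\chi$ to the term containing $G(s+l)$. This gives $m_l=\inpr{(I-\cT_l)\tilde G}{U_l}_2+\mathcal O(DX)$. By the first identity in \eqref{eq:identities},
\begin{equation}
\label{eq:ml}
0\le m_l=-2\inpr{\tilde G}{\tilde E}_2+\inpr{\cT_l\tilde G+\cT_{-l}\tilde G}{\tilde E}_2+\mathcal O(DX).
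\end{equation}
The averages of $\cT_l$ and $\cT_{-l}$ over $l\in[0,L]$ are $\cA$ and $\cT_{-L}\cA$. Averaging \eqref{eq:ml} and using \eqref{eq:GE}, we obtain $\theta X^2\le\norm{\cA\tilde G}_2X+\mathcal O(DX)$, which proves (a).

(b) Use \eqref{eq:saddle} with $i$ and $j$ the indices corresponding to $s$ and $s+l$, multiply by $\chi(s)\chi(s+l)$ and integrate. By Lemma \ref{lem:basic}(d), the right-hand side becomes
\[
\int_\R\chi(s)K(s)\big(\chi(s+l)-\chi(s-l)\big)\,ds=\mathcal O(DX).
\]
By \eqref{eq:commutator}, the left-hand side becomes $\inpr{(\cT_l\tilde p,-\tilde q)}{U_l}_2+\mathcal O(DX)$. Since $\norm{(I-\cT_l)\tilde E}_2\le2X$, we get
\[
\inpr{\cT_l\tilde p}{\cI_l\tilde p}_2-\inpr{\tilde q}{\cI_l\tilde q}_2\le2X^2+\mathcal O(DX).
\]
Exchanging $i$ and $j$ gives the same inequality with $\tilde p$ and $\tilde q$ exchanged. Now integrate both inequalities over $l\in[0,L]$ and use \eqref{eq:identities}.

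(c) Let $\hat\chi=(\chi\,\cT_L\chi)^{1/2}$ and $a=p-b$. From \eqref{eq:ml} we have $m_L\le4X^2+\mathcal O(DX)$, so \eqref{eq:cocoercive} gives
\[
\norm{\hat\chi\,(a-\cT_La)}_2\le\sqrt{\Lambda m_L}\le\sqrt\Lambda\,(3X+\mathcal O(D)).
\]
The function $\hat\chi\,(p-\cT_Lp)$ differs from $\tilde p-\cT_L\tilde p$ by $\mathcal O(d_0\Omega)$, so its norm is at most $2X+\mathcal O(D)$. The second component of \eqref{eq:commutator} yields
\[
L\norm{\cA\tilde q}_2\le\norm{\hat\chi\,(b-\cT_Lb)}_2+2X+\mathcal O(D).
\]
Since $b=p-a$, these three estimates prove (c).
\end{proof}

We can now bound each residual from below by the other.

\begin{theorem}
\label{thm:compare}
Assume A.1--A.3. There is a constant $c$, depending only on $\lambda$ and $\rb$, such that every run of the PMM and every cutoff satisfy
\[
\norm q_\chi\ge\frac{1-\rb}8\min\{1,\lambda\}\norm p_\chi-cD,\qquad
\norm p_\chi\ge\frac{1-\rb}8\min\Big\{1,\frac1\lambda\Big\}\norm q_\chi-cD.
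\]
In particular, for all $k\ge1$,
\begin{equation}
\label{eq:windows}
\frac1k\sum_{2k<j\le3k}\norm{p_j}^2\le c\Big(\frac1k\sum_{k<j<4k}\norm{q_j}^2+\frac{d_0^2}{k^2}\Big),
\end{equation}
and the same holds with $p$ and $q$ exchanged.
\end{theorem}

\begin{proof}
Let $\mu=\min\{\norm{\cA\tilde p}_2,\norm{\cA\tilde q}_2\}$. We allow $c_L$ to increase from line to line. Lemma \ref{lem:window}(b) and Young's inequality give $\norm{\cA\tilde G}_2^2\le2\mu^2+9X^2/L+c_LD^2$. If $L\ge(12/\theta)^2$, Lemma \ref{lem:window}(a) then gives $\theta X\le\sqrt2\,\mu+\theta X/4+c_LD$, so that
\begin{equation}
\label{eq:mu}
\min\{\norm{\cA\tilde p}_2,\norm{\cA\tilde q}_2\}\ge\frac\theta2X-c_LD.
\end{equation}
The operator $\cA$ has norm at most one, while $\norm{\tilde p}_2=\norm p_\chi$ and $\norm{\tilde q}_2=\norm q_\chi$. Moreover, $\tau X^2\ge\lambda\norm p_\chi^2+\lambda^{-1}\norm q_\chi^2$. The first two claims follow, because $\sqrt{\tau\lambda}=\min\{1,\lambda\}$ and $\sqrt{\tau/\lambda}=\min\{1,1/\lambda\}$.

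For \eqref{eq:windows}, take $\chi_j$ equal to $1$ on $[2k,3k]$, equal to $0$ outside $(k,4k)$, and affine in between. Then $D^2=2d_0^2/k$, and Lemma \ref{lem:basic}(b) removes the weights $t_j$.
\end{proof}

The next example combines two familiar mechanisms. One is the slow rotation produced by subspaces at a small angle \cite{friedrichs,dy1}. The other is the two-mode zigzag known from steepest descent \cite{akaike}.

\begin{proposition}
\label{prop:general}
Let $\lambda>0$, $\rho\in(0,2)$ and
\[
\varkappa=\max\Big\{1,\frac{\rho\tau^{-2}-2}{2-\rho}\Big\}^{1/2}\ge\frac{\sqrt\rho}{2\tau}.
\]
For every sufficiently large $k$, there are a problem \eqref{eq:problem} with $n=5$ satisfying A.1--A.3 and a starting point such that the PMM with $\rho_j\equiv\rho$ gives
\[
\min\{\norm{p_i},\norm{q_i}\}\ge\frac{d_0}{11\sqrt k}>0,\qquad i=1,\dots,k.
\]
The ratio $\norm{q_i}/\norm{p_i}$ does not depend on $i$. As $k\to\infty$, it tends to $\varkappa$ if $\lambda\ge1$ and to $1/\varkappa$ if $\lambda<1$.
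\end{proposition}

\begin{proof}
Identify $\R^5$ with $\mathbb C^2\times\R$. Put $\varepsilon=(k-1)^{-1/2}$, and let $Z=\{0\}$ if $\lambda\ge1$ and $Z=\R$ otherwise. Take $f=0$, $g=0$, $d=0$ and linear maps with
\[
\range M=\{(0,v):v\in\mathbb C\}\times Z,\qquad\range C=\{(\varepsilon v,v):v\in\mathbb C\}\times Z.
\]
Then A.1--A.3 hold and $0\in S_e$. The inclusion $a\in\partial h_1(y)$ means that $a\in\range M$ and $y\perp\range M$, and similarly for $h_2$ and $C$.

Let $\bar\lambda=(\lambda+1/\lambda)/2$, assume $k>\bar\lambda^2$, and let $\nu$ be a root of $\nu^2-2\bar\lambda\nu+k=0$. Then
\[
\operatorname{Re}\nu=\bar\lambda,\qquad|\nu|^2=k,\qquad|\nu-\lambda|=1/\varepsilon,\qquad(\nu-\lambda)(\nu-1/\lambda)=-1/\varepsilon^2.
\]
Consider first the factor $\mathbb C^2$. For $P\ne0$, put $Q=-\varepsilon(\nu-\lambda)P$, so that $|Q|=|P|$. At the point $\xi'$ with $z=(\nu P,0)$ and $w=(0,\nu Q)$, the solution of \eqref{eq:resolvent} is
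\[
x=((\nu-\lambda)P,Q),\quad b=(P,P/\varepsilon),\quad y=((\nu-\lambda)P,0),\quad a=(0,-P/\varepsilon).
\]
Thus $p=(P,0)$ and $q=(0,Q)$, and the residual pair is $G'=\xi'/\nu$. In the last factor, take a point $\xi''$ of the form $(0,w)$ if $\lambda\ge1$, and of the form $(z,0)$ if $\lambda<1$. Then $a=b=0$ or $x=y=0$, respectively, and \eqref{eq:pq} gives $G''=\xi''/\tau$.

At $\xi'+\xi''$ we therefore have
\[
\gamma=\frac{\bar\lambda+\tau r}{1+r},\qquad\text{where } r=\frac{\norm{G''}^2}{\norm{G'}^2}.
\]
The two residuals have norms $|P|$ and $\sqrt{1+2r}\,|P|$. The second is that of $q$ if $\lambda\ge1$, and that of $p$ otherwise. A step $t$ multiplies $\xi'$ by $1-t/\nu$ and $\xi''$ by $1-t/\tau$, and $|1-t/\nu|^2=1-t(2\bar\lambda-t)/k$.

If $\rho\bar\lambda\le2\tau$, then $\varkappa=1$, and we take $r=0$ and $t=\rho\bar\lambda$. Otherwise we take
\[
t=2\tau\,\frac{k-\bar\lambda\tau}{k-\tau^2},\qquad r=\frac{\rho\bar\lambda-t}{t-\rho\tau}.
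\]
In this case $1+2r\to\varkappa^2>1$, so $r>0$ for large $k$, and the choice of $t$ makes $|1-t/\tau|=|1-t/\nu|$. In both cases $\rho\gamma=t$ and the step preserves $r$. Hence all steps equal $t$.

Since $t\le2\tau$, we have $|1-t/\nu|^2\ge1-4/k$. The smaller residual is thus at least $(1-4/k)^{k/2}|P|$ up to iteration $k$, while $d_0^2\le2(k+r\tau^2)|P|^2$. The result follows because $\sqrt2\,e^2<11$.
\end{proof}

So \eqref{eq:known} is attained, for large $k$, up to a factor depending only on $\rho$, and on general problems the dual residual alone is no faster. For a cutoff as in \eqref{eq:windows} with $\lfloor k/4\rfloor$ in place of $k$, the term $D$ is negligible in this example. The factor $\tau$, which occurs in one of the two inequalities of Theorem \ref{thm:compare}, is therefore of the right order as well.

\section{Complexity results}
\label{sec:complexity}

We first show that strong convexity of $f$ doubles the exponent in \eqref{eq:known}, with no restriction on the parameters.

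\begin{theorem}
\label{thm:primal}
Assume A.1--A.4. There is a constant $c$, depending only on $\lambda$, $\rb$ and $\Lambda$, such that for all $k\ge1$,
\[
\sum_{j\ge k}\norm{G_j}^2\le\frac{cd_0^2}k\qquad\text{and}\qquad\min_{i\le k}\norm{G_i}\le\frac{cd_0}k.
\]
\end{theorem}

\begin{proof}
Choose $L\ge(12/\theta)^2$ with $(4+3\sqrt\Lambda)/L\le\theta/4$. Then \eqref{eq:mu} and Lemma \ref{lem:window}(c) give $X\le cD$ for every cutoff. For $k'\ge k$, let $\chi_j$ increase affinely from $0$ to $1$ on $[0,k]$, equal $1$ on $[k,k']$, and decrease affinely to $0$ on $[k',2k']$. Then $D^2=d_0^2(1/k+1/k')$. Letting $k'\to\infty$ proves the first estimate. Applying it with $\lceil k/2\rceil$ in place of $k$ proves the second.
\end{proof}

To gain a further factor $k^{-1/2}$ for the dual residual, we assume A.5 and look for an estimate of the form
\begin{equation}
\label{eq:tail}
\sum_{j\ge k}\norm{q_j}^2\le c\norm{G_k}^2\qquad\text{for all }k\ge1.
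\end{equation}
Put $J=(I+\lambda H)^{-1}$ and $N=I-J=\lambda HJ$. Fix an iteration with nonzero residual pair, drop its index, and mark the next iteration by $+$. Let $P=p$ and $Q=\lambda q$, and define $r$ by
\[
tr=(y+\lambda a)-(y^++\lambda a^+).
\]
By A.5, $y^+-y=-tJr$ and $\lambda(a^+-a)=-tNr$. By \eqref{eq:resolvent}, $x^+-x=-t(r+Q)$ and $\lambda(b^+-b)=t(r-P)$. Hence \eqref{eq:pq} and the monotonicity of $\partial h_2$ give
\begin{equation}
\label{eq:increment}
P^+=P+\frac t\lambda(Jr-P),\qquad Q^+=Q-t\lambda(Nr+Q),\qquad\inpr{r+Q}{r-P}\le0.
\end{equation}

\begin{lemma}
\label{lem:cap}
Assume A.5, and suppose that $t_j\le\bar t<2\tau$ for all $j$. Then \eqref{eq:tail} holds with $c$ depending only on $\lambda$, $\rb$, $\Lambda$ and $\bar t$.
\end{lemma}

\begin{proof}
The numbers $\alpha=\bar t/\lambda$ and $\beta=\bar t\lambda$ lie in $(0,2)$, so $\vartheta=1-(1-\alpha)(1-\beta)$ is positive. Put
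\[
U=Jr-P,\qquad W=Nr+Q,\qquad\bar P=P+\alpha U,\qquad\bar Q=Q-\beta W.
\]
We work in an orthonormal eigenbasis of $H$ and first consider one coordinate. All these quantities are then scalars, and $1/(1+\lambda\Lambda)\le J\le1$. Define
\[
V(P,Q)=\frac{P^2}\alpha+\frac{Q^2}\beta+\frac{(NP+JQ)^2}{\vartheta JN'},
\]
where
\[
N'=\max\{N,\varepsilon\},\qquad\varepsilon=\min\Big\{\frac12,\frac{(2-\alpha)\beta(2-\beta)}{2\vartheta}\Big\}.
\]
We have the identities
\begin{gather*}
NP+JQ=JW-NU,\qquad N\bar P+J\bar Q=(1-\beta)JW-(1-\alpha)NU,\\
(r+Q)(r-P)=(Jr+W)(Nr+U)=JNr^2+(P+U)U+(W-Q)W+UW.
\end{gather*}
Expanding, and discarding a nonnegative multiple of $N^2U^2$, we find
\begin{multline*}
V(P,Q)-V(\bar P,\bar Q)+2(r+Q)(r-P)\ge2JNr^2+(2-\beta)W^2\\
+\Big[(2-\alpha)U^2+2\Big(1-\frac N{N'}\Big)UW+\frac{\beta(2-\beta)J}{\vartheta N'}W^2\Big].
\end{multline*}
The bracket is nonnegative. Indeed, its mixed term vanishes if $N\ge\varepsilon$. If $N<\varepsilon$, then $J\ge1/2$, and the coefficient of $W^2$ is at least $1/(2-\alpha)$. Furthermore,
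\[
Q^2=(W-Nr)^2\le2W^2+2(1+\lambda\Lambda)JNr^2,
\]
so the right-hand side above is at least $cQ^2$.

Now sum over the coordinates, and keep the name $V$ for the resulting convex quadratic form. The inequality in \eqref{eq:increment} gives $V(\bar P,\bar Q)\le V(P,Q)-c\norm Q^2$. The point $(P^+,Q^+)$ is the convex combination of $(P,Q)$ and $(\bar P,\bar Q)$ with weight $t/\bar t$ on the latter. Hence
\[
V(P^+,Q^+)\le V(P,Q)-c\,(t_-/\bar t)\norm Q^2.
\]
Since $0\le V(P,Q)\le c\norm G^2$, summing over the iterations proves \eqref{eq:tail}.
\end{proof}

For $\lambda=1$, the particular form of $\gamma_k$ allows us to handle longer steps.

\begin{lemma}
\label{lem:unit}
Assume A.5 and $\lambda=1$. If $\rb\le1/2$, or if $w_0=-\nabla h_1(z_0)$, then \eqref{eq:tail} holds with $c$ depending only on $\rb$ and $\Lambda$.
\end{lemma}

\begin{proof}
Let $R=p-q$ and $F=Np+Jq$. Relations \eqref{eq:increment} give
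\[
R^+=\Big(1-\frac t2\Big)R+\frac t2(2r-R),\qquad\norm{2r-R}\le\norm{p+q},\qquad F^+=(1-t)F.
\]
We also have $q=F-NR$ and $p+q=(J-N)R+2F$. Put
\[
\varrho=\norm R,\qquad\sigma=\norm{p+q},\qquad\eta=2\norm F,\qquad\delta=\varrho-\norm{(J-N)R}\in[0,\varrho].
\]
Then
\begin{gather*}
\varrho^+\le\Big|1-\frac t2\Big|\varrho+\frac t2\sigma,\qquad\eta^+=|1-t|\eta,\qquad\gamma=\frac{3\varrho^2+\sigma^2}{2(\varrho^2+\sigma^2)},\\
\sigma\le\varrho-\delta+\eta,\qquad\eta\le\varrho+\sigma.
\end{gather*}
Moreover, $2\varrho\delta\ge\varrho^2-\norm{(J-N)R}^2=4\inpr{JR}{NR}\ge4\norm{NR}^2/\Lambda$. With $V=\varrho+2\eta$, it follows that
\[
\norm q^2\le\Lambda\varrho\delta+\eta^2/2\le(\Lambda+1)V(\delta+\eta).
\]
It is enough to prove that
\begin{equation}
\label{eq:decrease}
V^+\le V-c(\delta+\eta).
\end{equation}
Indeed, we then have $\norm{q_j}^2\le cV_k(V_j-V_{j+1})$ for $j\ge k$, and $V_k\le c\norm{G_k}$.

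Suppose first that $w_0=-\nabla h_1(z_0)$. By \eqref{eq:pq}, $F_1=J(w_0+\nabla h_1(z_0))=0$. Thus $\eta=0$ and $\sigma\le\varrho-\delta$ at every iteration. If $t\le2$, then $\varrho^+\le\varrho-t\delta/2$. If $t>2$, the identity
\[
2\varrho-\gamma(\varrho+\sigma)=\frac{(\varrho-\sigma)^3}{2(\varrho^2+\sigma^2)}\ge0
\]
gives $\varrho^+\le\frac t2(\varrho+\sigma)-\varrho\le\rb\varrho$. In both cases \eqref{eq:decrease} holds.

Suppose now that $\rb\le1/2$, so that $1/4\le t\le3\gamma/2$. If $t\le14/9$, then
\[
V^+-V\le-\frac t2\delta+\Big(\frac t2-2\min\{t,2-t\}\Big)\eta\le-\frac{\delta+\eta}9.
\]
If $t>14/9$, then $\gamma>28/27$. This forces $\varrho>0$, and $s=\sigma/\varrho$ satisfies $s^2<25/29$. Then $\delta+\eta\le3\varrho$, and it suffices to show that $V^+\le V-c\varrho$. For $t\le2$ this follows from $\eta^+\le\eta$ and $\varrho^+\le\varrho-\frac t2(1-s)\varrho$. For $t>2$ we have $\gamma>4/3$, hence $s^2<1/5$ and $\gamma=\frac32-\frac{s^2}{1+s^2}\le\frac32-\frac56s^2$. Therefore
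\[
\frac{V^+-V}\varrho\le\Big(\frac52t-4\Big)(1+s)-2\le\frac{(13-25s^2)(1+s)}8-2\le-\frac18,
\]
where the last step uses $13s-25s^2\le2$.
\end{proof}

\begin{theorem}
\label{thm:dual}
Assume A.1--A.3, A.5 and one of the following conditions:
\begin{itemize}
\item[(a)] $t_j\le\bar t<2\tau$ for all $j$;
\item[(b)] $\lambda=1$ and $\rb\le1/2$;
\item[(c)] $\lambda=1$ and $w_0=-\nabla h_1(z_0)$.
\end{itemize}
Then for every $k\ge1$ there is an index $i\le k$ with
\[
\norm{p_i}\le\frac{cd_0}k\qquad\text{and}\qquad\norm{q_i}\le\frac{cd_0}{k^{3/2}}.
\]
The constant $c$ depends only on $\lambda$, $\rb$, $\Lambda$ and, in case (a), on $\bar t$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:primal} provides an index $i\le k$ with $\norm{G_i}\le cd_0/k$. By Lemmas \ref{lem:cap} and \ref{lem:unit} we may use \eqref{eq:tail} at this index. Thus $\sum_{j\ge k}\norm{q_j}^2\le cd_0^2/k^2$ for every $k$. Together with Theorem \ref{thm:primal}, this gives
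\[
\sum_{j=\lceil k/2\rceil}^k\big(\norm{p_j}^2+k\norm{q_j}^2\big)\le\frac{cd_0^2}k.
\]
The smallest term of this sum has the required property.
\end{proof}

By Lemma \ref{lem:basic}(b), a constant relaxation factor $\rho$ satisfies (a) whenever
\begin{equation}
\label{eq:sufficient}
\rho\,\Big(\frac1{\tau^2}+\frac12\Big)<2.
\end{equation}

Theorem \ref{thm:dual} also applies to ADMM, with $v$ updated before $u$. For $\lambda=1$ and $t_j\equiv1$, the update reads $(z_k,w_k)=(y_k,Mu_k)$, which is ADMM with unit penalty. From the second iteration on,
\[
\inpr{p_k}{q_k}=\inpr{y_{k-1}-y_k}{a_k-a_{k-1}}\le0,
\]
so $\gamma_k\in[1,3/2]$. These iterations are therefore PMM iterations with $\rho_k=1/\gamma_k\in[2/3,1]$, and case (b) applies. Any other penalty $\lambda$ is reduced to this one by multiplying the constraint by $\sqrt\lambda$.

\section{Application to TV denoising}
\label{sec:tv}

Given a signal $u^\circ\in\R^{n+1}$, consider the problem
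\begin{equation}
\label{eq:tv}
\min_{u\in\R^{n+1}}\ \tfrac12\norm{u-u^\circ}^2+\sum_{j=1}^n|u_{j+1}-u_j|.
\end{equation}
Let $\nabla:\R^{n+1}\to\R^n$ be the forward difference operator. As in \cite[Section 5.1]{pmm}, we take $f(u)=\frac12\norm{u-u^\circ}^2$, $g(v)=\sum_j|v_j|$, $M=\nabla$, $C=-I$ and $d=0$. Other weights on the TV term are obtained by scaling the data. The examples below can also be read as images with identical columns.

Conditions A.1--A.5 hold with $\Lambda=4$, $\omega=\nabla u^\circ$ and
\[
(Hz)_j=2z_j-z_{j-1}-z_{j+1},
\]
where entries outside $1,\dots,n$ are zero. Since $\nabla$ is onto, we may prescribe $\omega$ freely. The function $h_2$ is the indicator of the cube $[-1,1]^n$, and $S_e$ is a singleton because $H$ is positive definite. If $\Pi$ denotes the projection onto the cube, \eqref{eq:resolvent} and \eqref{eq:pq} become
\begin{equation}
\label{eq:tv-iteration}
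x_i=\Pi(z_{i-1}+\lambda w_{i-1}),\quad q_i=\lambda J(Hx_i+w_{i-1}-\omega),\quad\lambda p_i=z_{i-1}-x_i+q_i.
\end{equation}

\subsection{A lower bound for all relaxation sequences}
\label{subs:front}

We start from $(z_0,w_0)=(0,\omega)$. Where $\omega$ is affine and the projection is inactive, the iterates stay close to $(\Gamma_i\omega,\omega)$. We shall choose $\omega$ so that the edge of the region where the projection acts advances by many samples at each iteration. It then outruns the disturbances caused by earlier iterations, and it creates a new kink in $x_i$ every time. The dual residual detects this kink through the term $Hx_i$.

Let $B\ge8$ be a multiple of $4$, to be fixed later. Given $k$, let $m_*$ be the least integer with $2^{m_*}\lambda\ge\lambda+kt_+$. The vector $\omega$ is the concatenation of blocks $m=0,\dots,m_*$. In its own numbering, block $m$ is given by
\begin{equation}
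\label{eq:block}
\omega_j=\frac2S\Big(1-\frac j\ell\Big),\quad j=1,\dots,\ell,\qquad\text{where }\ \ell=2^mB,\quad S=2^m\lambda.
\end{equation}
Thus $0\le\omega_j\le2/\lambda$ and $n\le4B(1+kt_+/\lambda)$. When we consider a block, we shift the numbering of all the samples so that this block occupies positions $1,\dots,\ell$. On it, for $s>0$,
\begin{equation}
\label{eq:front}
s\omega_j-1=\frac{2s}{S\ell}\big(\phi(s)-j\big),\qquad\text{where }\ \phi(s)=\ell\Big(1-\frac S{2s}\Big).
\end{equation}
The function $\phi$ maps $[S,2S]$ onto $[\ell/2,3\ell/4]$. Put
\[
s_i=\Gamma_{i-1}+\lambda,\qquad z_i'=z_i-\Gamma_i\omega,\qquad w_i'=w_i-\omega.
\]
We control these deviations with exponential weights, a device familiar from decay estimates for resolvents \cite{ct}.

\begin{lemma}
\label{lem:front}
For every $\varepsilon>0$ there is $B_0$, depending only on $\varepsilon$, $\lambda$ and $\rb$, with the following property. If $B\ge B_0$, then for every block, every $s\in[S,2S]$ and every $i$ with $s_i\le s$,
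\[
|(z'_{i-1})_j|+|(w'_{i-1})_j|\le\frac\varepsilon\ell\qquad\text{whenever }|j-\phi(s)|\le2.
\]
\end{lemma}

\begin{proof}
Let $j_*=\phi(s)$, define $\delta>0$ by $2\lambda(e^\delta-1)=1/2$, and put
\[
\norm v_*=\max_je^{-\delta|j-j_*|}|v_j|,
\]
the maximum being taken over all $n$ samples. Clearly $\norm{Hv}_*\le4e^\delta\norm v_*$. If $y=Jv$, then $(1+2\lambda)|y_j|\le|v_j|+\lambda(|y_{j-1}|+|y_{j+1}|)$. Hence $(1+2\lambda-2\lambda e^\delta)\norm y_*\le\norm v_*$, that is, $\norm{Jv}_*\le2\norm v_*$.

Define
\[
\Delta_r=\norm{z'_r}_*+\norm{w'_r}_*,\qquad F_r=\norm{\Pi(s_r\omega)-s_r\omega}_*+\norm{s_rH\omega}_*,\qquad x_r'=x_r-s_r\omega.
\]
The projection $\Pi$ acts on each coordinate as a nonexpansive map, so $\norm{x'_r}_*\le(1+\lambda)\Delta_{r-1}+F_r$. From \eqref{eq:tv-iteration} we obtain
\begin{gather*}
q_r=\lambda J(s_rH\omega+Hx'_r+w'_{r-1}),\\
z'_r=z'_{r-1}-\frac{t_r}\lambda(z'_{r-1}-x'_r+q_r),\qquad w'_r=w'_{r-1}-t_rq_r.
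\end{gather*}
As $t_r\le t_+$, there is a constant $c_0$, depending only on $\lambda$, such that
\begin{equation}
\label{eq:growth}
\Delta_r\le c_0(\Delta_{r-1}+F_r),\qquad\Delta_0=0.
\end{equation}

Let $r<i$. We examine the entries of the two vectors that occur in $F_r$. Put
\[
R_r=\frac\ell{8S}(s-s_r),\qquad\text{so that}\qquad\frac{Bt_-}{8\lambda}(i-r)\le R_r\le\frac\ell4.
\]
If $2\le j\le\ell-1$, then $(H\omega)_j=0$. By \eqref{eq:front}, the entry of the other vector is nonzero only if $j<\phi(s_r)$. In that case $j_*-j\ge R_r$, because $\phi'\ge\ell/(8S)$ on $(0,2S]$, and the absolute value of the entry is
\[
s_r\omega_j-1\le s\omega_j-1\le4|j-j_*|/\ell.
\]
For every other $j$ we have $|j-j_*|\ge\ell/4\ge R_r$, and both entries are bounded in absolute value by
\[
4s_r\cdot\frac2\lambda\le16\cdot2^m\le2\ell\le32|j-j_*|^2/\ell.
\]
Thus both vectors vanish at distance less than $R_r$ from $j_*$, and they are bounded by $1/\ell$ times a fixed polynomial in the distance. It follows that $F_r\le c_1\ell^{-1}e^{-\delta R_r/2}$, where $c_1$ depends only on $\lambda$. By \eqref{eq:growth},
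\[
\Delta_{i-1}\le\sum_{r=1}^{i-1}c_0^{\,i-r}F_r\le\frac{c_1}\ell\sum_{l\ge1}\Big(c_0e^{-\delta Bt_-/(16\lambda)}\Big)^l.
\]
For large $B$ the right-hand side is at most $e^{-2\delta}\varepsilon/\ell$, which proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:main}
For every $\lambda>0$ and $\rb\in[0,1)$ there are $c,c'>0$ with the following property. For each $k\ge1$ there is a signal $u^\circ$ with $n\le c'k$ such that the PMM for \eqref{eq:tv}, started at $(0,\nabla u^\circ)$, satisfies $d_0>0$ and
\[
\norm{p_i}\ge\frac{cd_0}k,\qquad\norm{q_i}\ge\frac{cd_0}{k^{3/2}},\qquad i=1,\dots,k,
\]
for every choice of the factors $\rho_j\in[1-\rb,1+\rb]$.
\end{theorem}

\begin{proof}
Let $\varepsilon=1/(6+4\lambda)$. Take $\omega$ as in \eqref{eq:block}, with $B\ge B_0$ and $B\ge2\lambda(1+2\varepsilon/t_-)$. This choice of $B$ does not depend on $k$, so $n\le c'k$. Note that $\lambda\le s_i\le2^{m_*}\lambda$ for $i\le k+1$.

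Fix $i\le k$ and consider the block with $S\le s_i<2S$. Let $j=\lfloor\phi(s_i)\rfloor$ and $\hat x=\Pi(s_i\omega)$. The samples $j-1,\dots,j+2$ belong to this block and lie within distance $2$ of $\phi(s_i)$. By \eqref{eq:front}, $\hat x_{j-1}=\hat x_j=1$ and $\hat x_{j+1}-\hat x_{j+2}=2s_i/(S\ell)$. Therefore
\[
(H\hat x)_j+(H\hat x)_{j+1}=\hat x_j-\hat x_{j-1}+\hat x_{j+1}-\hat x_{j+2}\ge\frac2\ell.
\]
Lemma \ref{lem:front} with $s=s_i$ shows that, at these four samples, $x_i$ differs from $\hat x$ by at most $(1+\lambda)\varepsilon/\ell$, and $w'_{i-1}$ is bounded by $\varepsilon/\ell$. So entries $j$ and $j+1$ of $Hx_i+w'_{i-1}$ add up to at least
\[
\frac{2-4(1+\lambda)\varepsilon-2\varepsilon}\ell=\frac1\ell.
\]
Since $(I+\lambda H)q_i=\lambda(Hx_i+w'_{i-1})$, we conclude that
\begin{equation}
\label{eq:q-lower}
\norm{q_i}\ge\frac\lambda{2(1+4\lambda)\ell}\ge\frac\lambda{2(1+4\lambda)n}.
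\end{equation}

For the primal residual, consider the last block. Each integer $j\in[\ell/2,3\ell/4]$ equals $\phi(s)$ for some $s\in[S,2S]$, and then $\omega_j=1/s\ge B/(2\lambda\ell)$. Since $s_{i+1}\le S$, Lemma \ref{lem:front} applies to both $i$ and $i+1$. From $p_i=-\omega+(z'_{i-1}-z'_i)/t_i$ we get
\[
|(p_i)_j|\ge\frac B{2\lambda\ell}-\frac{2\varepsilon}{t_-\ell}\ge\frac1\ell.
\]
There are at least $\ell/4$ such integers, so
\begin{equation}
\label{eq:p-lower}
\norm{p_i}\ge\frac1{2\sqrt\ell}\ge\frac1{2\sqrt n}.
\end{equation}

Finally, $z^*\in[-1,1]^n$ and $w^*=\omega-Hz^*$, so $d_0^2=\norm{z^*}^2+\norm{Hz^*}^2\le17n$. Also $d_0>0$, because $G_1\ne0$. The theorem now follows from \eqref{eq:q-lower}, \eqref{eq:p-lower} and $n\le c'k$.
\end{proof}

\subsection{Large penalties}
\label{subs:large}

When $\rho\lambda^2>2$, the projection step can sustain an oscillation of the dual residual that decays only as fast as the primal residual.

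\begin{theorem}
\label{thm:large}
Let $\rho\in(0,2)$ and $\rho\lambda^2>2$. There is $c>0$, depending only on $\lambda$ and $\rho$, with the following property. For every sufficiently large $k$ there are a signal with $n=\lceil\sqrt k\rceil$ and a starting point $(0,w_0)$ such that the PMM for \eqref{eq:tv} with $\rho_j\equiv\rho$ satisfies
\[
\norm{q_i}\ge\frac{cd_0}k>0,\qquad i=1,\dots,k.
\]
\end{theorem}

\begin{proof}
If $z_{i-1}+\lambda w_{i-1}$ lies in the cube, then $b_i=0$, and \eqref{eq:pq} gives
\begin{equation}
\label{eq:linear-state}
p_i=J(Hz_{i-1}-\omega),\qquad q_i=\lambda(w_{i-1}+p_i).
\end{equation}
As long as this remains so, we have
\begin{equation}
\label{eq:linear}
p_{i+1}=p_i-t_iJHp_i,\qquad q_{i+1}=(1-t_i\lambda)q_i-t_i\lambda JHp_i.
\end{equation}
Let $e_1$ be a unit eigenvector for the smallest eigenvalue $h=4\sin^2(\pi/(2n+2))$ of $H$, and let $e_2$ be a unit vector orthogonal to $e_1$. Put
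\[
\kappa=\frac h{1+\lambda h},\qquad\mu=\frac{\lambda\kappa}{\lambda-\kappa},\qquad t=\frac2{\lambda+\kappa},\qquad\sigma=\frac{\lambda-\kappa}{\lambda+\kappa}.
\]
Then $k\kappa\to\pi^2$ as $k\to\infty$, and $1-t\kappa=t\lambda-1=\sigma$ and $t\lambda\kappa=2\sigma\mu$.

Consider residuals of the form
\begin{equation}
\label{eq:family}
p=Ae_1,\qquad q=A(-\mu e_1\pm\eta e_2),\qquad A\ne0.
\end{equation}
For either sign they give
\[
\gamma=\frac{\lambda+\mu+(\mu^2+\eta^2)/\lambda}{1+\mu^2+\eta^2}.
\]
After clearing the denominator, the equation $\rho\gamma=t$ is linear in $\eta^2$. Its solution tends to $(\rho\lambda^2-2)/(2-\rho)>0$ as $k\to\infty$, and for large $k$ we fix $\eta>0$ accordingly. The step is then $t$, and \eqref{eq:linear} maps \eqref{eq:family} to a pair of the same form, with $\sigma A$ in place of $A$ and the opposite sign.

Let $\varepsilon=1/(3+2\lambda)$ and $\omega=\varepsilon he_1$, so that $\xi^*=(\varepsilon e_1,0)$. Let $(p,q)$ be as in \eqref{eq:family} with $A=-\varepsilon\kappa$, and start from $z_0=0$ and $w_0=q/\lambda-p$. For large $k$ we have $\varepsilon\le d_0\le2\varepsilon$. By Lemma \ref{lem:basic}(d), $\norm{z_i+\lambda w_i}\le\varepsilon+2\varepsilon(1+\lambda)=1$ for all $i$. Hence \eqref{eq:linear-state} holds at every iteration, and it gives $G_1=(p,q)$. By induction, $\norm{q_i}\ge\eta\varepsilon\kappa\sigma^{i-1}$. This proves the theorem, since $k\kappa\to\pi^2$ and $\sigma^k\to e^{-2\pi^2/\lambda}$.
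\end{proof}

In this example the steps are smaller than $2\tau$ and tend to $2\tau$ as $k\to\infty$. For $\lambda>1$, condition (a) of Theorem \ref{thm:dual} therefore cannot be weakened to $t_j<2\tau$ with a constant independent of the steps.

\subsection{The dual residual as a stopping test}
\label{subs:stop}

Fix $\lambda$, $\rb$ and a rule for choosing the relaxation factors. Consider the worst-case number of iterations needed to pass a test with relative tolerance $\varepsilon$, over all sizes $n$, signals and starting points in \eqref{eq:tv}. Estimate \eqref{eq:known} bounds this number by $\mathcal O(\varepsilon^{-2})$. Theorems \ref{thm:primal}, \ref{thm:dual}, \ref{thm:main} and \ref{thm:large}, together with \eqref{eq:sufficient}, give the following exact orders as $\varepsilon\to0$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|c}
\hline
Test & Parameters & Iterations\\
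\hline
$\norm{G_i}\le\varepsilon d_0$ & arbitrary & $\Theta(\varepsilon^{-1})$\\
$\norm{q_i}\le\varepsilon d_0$ & $\lambda=1$ and $\rb\le1/2$ & $\Theta(\varepsilon^{-2/3})$\\
$\norm{q_i}\le\varepsilon d_0$ & $\rho_j\equiv\rho$ and $\rho(\tau^{-2}+\frac12)<2$ & $\Theta(\varepsilon^{-2/3})$\\
$\norm{q_i}\le\varepsilon d_0$ & $\rho_j\equiv\rho$ and $\rho\lambda^2>2$ & $\Theta(\varepsilon^{-1})$\\
\hline
\end{tabular}
\end{center}

For parameters covered by neither Theorem \ref{thm:dual} nor Theorem \ref{thm:large}, the count for the dual test lies between constant multiples of $\varepsilon^{-2/3}$ and $\varepsilon^{-1}$. We have not determined its order there.

Passing the dual test does not imply that the primal residual is comparably small. To see this, take $\eta=0$ in the construction of Theorem \ref{thm:large}, now with arbitrary $\lambda$ and $\rho_j$. Recursion \eqref{eq:linear} preserves the relation $q_i=-\mu p_i$ for any step, and multiplies $p_i$ by $1-t_i\kappa$. For large $k$ and all $i\le k$, the primal residual is then of order $d_0/k$, while the dual residual is of order $d_0/k^2$. In particular, the term $d_0^2/k^2$ in \eqref{eq:windows} cannot be reduced in order.

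Inequality \eqref{eq:windows} does justify a modified test on every problem satisfying A.1--A.3. If $\norm{q_j}\le\varepsilon d_0$ for all $k<j<4k$, and $k\ge1/\varepsilon$, then $\norm{p_j}\le c\,\varepsilon d_0$ for some $j$ in this window.

\end{document}
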